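# Single-row Kaczmarz methods beyond the square-root rate for quaternion linear systems with outlying singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a consistent quaternion linear system whose matrix $A$ has nonzero singular values $\sigma_1\ge\dots\ge\sigma_\rho$, and let $\kappa=\|A\|_F/\sigma_\rho$. Zheng, Ding and Huang showed that a relaxed greedy randomized Kaczmarz method reduces the mean squared error by a factor $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ row steps. We keep the single-row steps and the monotonicity of the error, but change the selection rule and allow complex relaxation parameters. Given the $k<\rho$ leading singular triplets and $\sigma_{k+1}$, our method needs $O(K_k\log(1/\varepsilon))$ steps in expectation, where
$$K_k=\frac{\sqrt k\,\sigma_{k+1}\big(\sum_{j\le k}\sigma_j^2\big)^{1/2}+\sum_{j>k}\sigma_j^2}{\sigma_\rho^2}.$$
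If $\sigma_{k+1}=O(\sigma_\rho)$, then $K_k=O(\sqrt k\,\kappa+\rho)$. This is smaller than the square-root rate $\sqrt\rho\,\kappa$ of accelerated methods by a factor of order up to $\sqrt\rho$. On a family with $k\le\rho/2$ equal outliers, every monotone single-row method needs $\Omega(K_k)$ steps to halve some initial error. The constants in the upper bound are absolute but very large.

*Keywords.* Quaternion linear systems, Kaczmarz iteration, complex relaxation, outlying singular values, iteration complexity.

## 1. Introduction

Linear systems over the quaternion skew-field $\mathbb Q$ arise in color image restoration and in multichannel signal processing. We consider a consistent system
$$Ax=c,\qquad A\in\mathbb Q^{m\times n},\quad c\in\mathbb Q^m,\tag{1}$$
with nonzero rows $\alpha_i^T$ and rank $\rho$. A relaxed Kaczmarz step has the form
$$x\leftarrow x+\bar\alpha_i\,\omega\,\frac{c_i-\alpha_i^Tx}{\|\alpha_i\|^2}.\tag{2}$$
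If $|1-\omega|\le1$, the step is *monotone*: it does not increase the distance to any solution.

Strohmer and Vershynin [16] obtained the factor $1-\kappa^{-2}$ for $\omega=1$ and randomly sampled rows. Bai and Wu [3, 4] introduced greedy and relaxed greedy sampling. Zheng, Ding and Huang [21] carried the relaxed greedy method over to (1) and called it QRGRK. Their main result [21, Theorem 3.3] bounds the mean squared error by a product of factors, each at most $1-\kappa^{-2}$, and so gives $O(\kappa^2\log(1/\varepsilon))$ steps. The factor that they prove with Polyak's momentum [21, Theorem 4.4] is not below $1-\kappa^{-2}$.

Sharper and deterministic estimates for greedy rules appear in [12, 17], and estimates for shuffled and cyclic sweeps in [13, 19]. All of them depend at least quadratically on $1/\sigma_\rho$ in the worst case. Young's acceleration by over-relaxation [18] requires a consistently ordered matrix.

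For real systems, Nesterov-type momentum lowers the coefficient of $\log(1/\varepsilon)$ to $\sqrt m\,\kappa$ [9, 10] and to $\sum_i\|\alpha_i\|/\sigma_\rho$ [2]. Leverage score sampling gives at most $\sqrt\rho\,\kappa$, up to logarithms [1]. For square nonsingular matrices with equal row norms, all these bounds have order $\sqrt\rho\,\kappa$, which we call the square-root rate. The factor $\sqrt\rho$ is present even when a single large singular value causes all the ill-conditioning.

Block and subspace-constrained methods [7, 11] can remove such outliers by using steps other than (2). We ask how much can be achieved with the monotone steps (2) alone. Our contributions are the following.

- For $0\le k<\rho$, given the $k$ leading singular triplets and $\sigma_{k+1}$, we construct a method that uses only steps (2), with complex $\omega$ and $|1-\omega|<1$. It needs $O(K_k\log(1/\varepsilon))$ steps in expectation (Theorem 4.4).
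- The two extreme choices give $K_0=\kappa^2$ and $K_{\rho-1}\le\sqrt\rho\,\kappa$. Intermediate choices can beat both. On an explicit $n\times n$ matrix, the bound of [21] has order $n^2$, the accelerated bounds have order $n^{3/2}$, and $K_1=2n-1$.
- On a family with $k\le\rho/2$ equal outliers, the order $K_k$ cannot be improved by any monotone single-row method at fixed accuracy. Exact projections, including QRGRK, need order $\kappa^2$ there (Theorem 5.3).

Our selection rule adapts the balance between motion and jumps in the factorized bouncy particle sampler [5, 14], with a model of the error playing the role of the velocity. We also use the virial identity of classical mechanics. Norm-preserving Kaczmarz steps were studied in [15], complex relaxation parameters in [8], and bounds involving the spectral tail in [7]. The main new step is to guide the iteration by a model with only $k+1$ columns and to transfer the error reduction from that model to (1).

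Section 2 collects notation and two lemmas. Section 3 analyzes the model process. Section 4 presents the method and its convergence theorem. Section 5 gives examples and the lower bound, and Section 6 concludes.

## 2. Preliminaries

We regard $\mathbb Q^n$ as a real Euclidean space of dimension $4n$, with inner product $x\cdot y=\Re(y^*x)$. We identify $\mathbb C$ with $\mathbb R+\mathbb R\mathbf i\subset\mathbb Q$. Left multiplication by a unit complex number is a rotation of $\mathbb Q$, and $y\cdot(\zeta y)=\Re(\zeta)|y|^2$ for $y\in\mathbb Q$ and $\zeta\in\mathbb C$.

The quaternion singular value decomposition [20] gives the truncation $A_k=U_k\Sigma_kV_k^*$, with $A_0=0$. In this notation,
$$K_k=\frac{\sqrt k\,\sigma_{k+1}\|A_k\|_F+\|A-A_k\|_F^2}{\sigma_\rho^2},\qquad 0\le k<\rho.\tag{3}$$
Throughout, $x_*=A^\dagger c+(I-A^\dagger A)x^0$ is the solution nearest to the initial vector $x^0$. The error $h=x_*-x$ stays in $\mathrm{Range}(A^*)$ under (2).

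**Lemma 2.1.** *Let $a,h\in\mathbb Q^n$, $y\in\mathbb Q$, $h'=h-ay$ and $h^{\rm mid}=(h+h')/2$. Then*
$$\|h\|^2-\|h'\|^2=2\,y\cdot(a^*h^{\rm mid}).\tag{4}$$
*If $y=(\zeta+\|a\|^2/2)^{-1}a^*h$, where $\zeta\in\mathbb C$ and $\Re(\zeta)>0$, then*
$$a^*h^{\rm mid}=\zeta y,\qquad \|h\|^2-\|h'\|^2=2\Re(\zeta)|y|^2.\tag{5}$$

*Proof.* The left side of (4) equals $(h-h')\cdot(h+h')=2(ay)\cdot h^{\rm mid}$. For (5), use $a^*h^{\rm mid}=a^*h-\|a\|^2y/2$. □

The next lemma states two standard facts about point processes.

**Lemma 2.2 ([6]).** *Suppose that events of types $i=1,\dots,m$ occur in $[0,1]$ with bounded predictable rates $\lambda_i(t)$. Let the $j$th event have time $t_j$ and type $i_j$. For nonnegative predictable $H_i$,*
$$\mathbb E\sum_jH_{i_j}(t_j)=\mathbb E\int_0^1\sum_i\lambda_iH_i\,dt.$$
*For vector-valued predictable $H_i$,*
$$\mathbb E\Big\|\sum_{t_j\le t}H_{i_j}(t_j)-\int_0^t\sum_i\lambda_iH_i\,dt'\Big\|^2=\mathbb E\sum_{t_j\le t}\|H_{i_j}(t_j)\|^2,$$
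*provided that the right side is finite.*

We write $\sum_{\rm ev}$ for a sum over events. Each summand is evaluated at the type of the event and at the state just before it.

## 3. The model process

The data of this section are:

- a matrix $W\in\mathbb Q^{m\times(k+1)}$ with rows $w_i^*$ and $W^*W\succeq I$;
- numbers $b_i\ge0$ with $B=\sum_ib_i>0$;
- a unit vector $g_*\in\mathbb Q^{k+1}$.

In Section 4, $b_i$ will measure the modelling error in row $i$. Rows with $w_i=0$ are given rate zero and are omitted from the formulas below. Put
$$d=4(k+1),\qquad\beta=1200d,\qquad\delta=1/2000,$$
and
$$\theta_i=\min\Big\{\frac12,\ \frac{\|w_i\|^2}{b_i},\ \|w_i\|\sqrt{\frac{d}{b_iB}}\Big\},\tag{6}$$
with $\theta_i=1/2$ if $b_i=0$. Fix $\gamma_i\in\mathbb C$ with $|\gamma_i|=1$ and $|1-\gamma_i|=\theta_i$.

The state of the process consists of a position $q$ and a velocity $g$ in $\mathbb Q^{k+1}$. The velocity is the error of the model, $v=Wg$ is its residual, and $s=Wq$ accumulates this residual over time. Define the following functions of the state:
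$$\xi_i=\frac{\beta|s_i||v_i|}{\|w_i\|^2},\qquad\varphi_i=\min\{1,\xi_i\},\qquad\eta_i=\frac{\theta_i^2b_i}{\|w_i\|^2}+\theta_i\varphi_i,$$
$$\lambda_i=\frac{2\|w_i\|^2\varphi_i}{\theta_i}+\frac{\beta\,s_i\cdot\big((1-\bar\gamma_i)^{-1}v_i\big)}{\max\{1,\xi_i\}},\tag{7}$$
$$\zeta_i=\frac{\|w_i\|^2}{2}\,\frac{1+e^{-\eta_i}\gamma_i}{1-e^{-\eta_i}\gamma_i},\qquad\mu_i=\Re(\zeta_i).$$
We also set
$$\Phi(q)=\frac\beta2\|Wq\|^2,\qquad\Psi=\beta\sum_i|s_i||v_i|\varphi_i.$$

**Algorithm 3.1 (The model process).**

1. Draw $q(0)$ from the Gaussian density proportional to $e^{-\Phi}$. Independently, draw $g(0)$ uniformly from the ball of radius $\delta$ about $g_*$.
2. For $0\le t\le1$, let $\dot q=g$, keep $g$ constant between events, and let events of type $i$ occur at rate $\lambda_i$.
3. At an event of type $i$, output $(i,\zeta_i)$, compute $z_i=(\zeta_i+\|w_i\|^2/2)^{-1}v_i$, and set $g\leftarrow g-w_iz_i$.

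Since $z_i=(1-e^{-\eta_i}\gamma_i)v_i/\|w_i\|^2$, an event replaces $v_i$ by $e^{-\eta_i}\gamma_iv_i$. It leaves the component of $g$ orthogonal to $w_i\mathbb Q$ unchanged. In particular, $\|g(t)\|$ is nonincreasing and at most $1+\delta$.

**Lemma 3.2.** *In every state,*
$$\frac{\|w_i\|^2\varphi_i}{\theta_i}\le\lambda_i\le\frac{3\|w_i\|^2\varphi_i}{\theta_i},\qquad\lambda_i\le18\mu_i,\qquad b_i\le6\mu_i,\tag{8}$$
$$\sum_i\lambda_i\eta_i\le\frac32d+\frac92\Psi,\qquad\sum_i\lambda_i\le3B+3\Big(2\|W\|_F+\frac B{\sqrt d}\Big)\sqrt\Psi.\tag{9}$$

*Proof.* The second term in (7) has modulus at most $\|w_i\|^2\varphi_i/\theta_i$. This gives the two-sided bound in (8).

By (6), $\eta_i\le2\theta_i\le1$. Hence $2\cosh\eta_i-2\le1.1\eta_i^2\le5\theta_i^2$, and
$$\mu_i=\frac{\|w_i\|^2\sinh\eta_i}{2\cosh\eta_i-2+\theta_i^2}\ge\frac{\|w_i\|^2\eta_i}{6\theta_i^2}=\frac16\Big(b_i+\frac{\|w_i\|^2\varphi_i}{\theta_i}\Big).$$
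This proves the rest of (8).

Since $\varphi_i\le\xi_i$, we have $\sum_i\|w_i\|^2\varphi_i^2\le\Psi$. By (6), $\sum_i\theta_i^2b_i^2/\|w_i\|^2\le d$. The first bound in (9) therefore follows by summing
$$\lambda_i\eta_i\le3\theta_ib_i\varphi_i+3\|w_i\|^2\varphi_i^2\le\frac32\frac{\theta_i^2b_i^2}{\|w_i\|^2}+\frac92\|w_i\|^2\varphi_i^2.$$
For the second bound, combine (8) with
$$\|w_i\|^2/\theta_i\le2\|w_i\|^2+b_i+\|w_i\|\sqrt{b_iB/d}$$
and apply the Cauchy–Schwarz inequality. □

The rates are thus nonnegative and bounded, so the process is well defined. Moreover, $\mu_i>0$ whenever $\lambda_i>0$, and we divide by $\mu_i$ only in that case.

The next lemma controls the accumulated residual by a volume argument. The dimension that enters is that of the model.

**Lemma 3.3.** *Let*
$$Z_t=\exp\Big(-\int_0^t\Psi\,dt'-7\sum_{{\rm ev\ in}\ [0,t]}\eta_i\Big).$$
*Then $\mathbb E\big[Z_te^{\Phi(q(t))/2}\big]\le e^{8d}$ for $0\le t\le1$.*

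*Proof.* We first examine one event. Fix $q$ and write $\lambda_i=\nu_i(v_i)$. By (7), $\nu_i$ is the product of $\varphi_i$ and a function of the direction of $v_i$. Consequently,
$$\nu_i(v_i)\le e^{\eta}\nu_i(e^{-\eta}v_i)\quad(\eta\ge0).\tag{10}$$
Formula (7) also gives
$$\nu_i(v_i)-\nu_i(\bar\gamma_iv_i)=\frac{\beta\,s_i\cdot v_i}{\max\{1,\xi_i\}}.\tag{11}$$

For fixed $q$, the quantity $\eta_i$ is a function of $\varrho=|v_i|$, and $0\le\varrho\eta_i'(\varrho)\le\theta_i\varphi_i\le1/2$ almost everywhere. Hence $v_i\mapsto v_i'=e^{-\eta_i}\gamma_iv_i$ is a bi-Lipschitz bijection of $\mathbb Q$. Its Jacobian is
$$e^{-4\eta_i}\big(1-\varrho\eta_i'(\varrho)\big)\ge e^{-6\eta_i},$$
where we used $1-u\ge e^{-2u}$ on $[0,1/2]$. By (10), the image of the measure $e^{-7\eta_i}\nu_i(v_i)\,dv_i$ under this map has density at most $\nu_i(\bar\gamma_iv_i')$.

Put
$$\lambda^{\rm in}=\sum_i\nu_i(\bar\gamma_iv_i),\qquad\Lambda=\sum_i\lambda_i+\Psi.$$
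We have shown that events, weighted by $e^{-7\eta_i}$, turn the density $e^{-\Phi}$ into an inflow of density at most $\lambda^{\rm in}e^{-\Phi}$. Between events, $\dot\Phi=\beta\sum_is_i\cdot v_i$. Since $\varphi_i=1$ whenever $\xi_i>1$, identity (11) yields
$$\lambda^{\rm in}\le\Lambda-\dot\Phi.\tag{12}$$

The initial density is at most $Me^{-\Phi}$, where $M^{-1}=\mathrm{vol}\{\|g\|\le\delta\}\int e^{-\Phi}dq$. Let $\pi_t^L$ be the law of $(q(t),g(t))$, weighted by $Z_t$ and restricted to paths with at most $L$ events in $[0,t]$. We show by induction on $L$ that $\pi_t^L\le Me^{-\Phi}dq\,dg$ for all $t$, starting from $\pi_t^{-1}=0$.

Fix a state $(q,g)$ and consider the line $u\mapsto(q-(t-u)g,\,g)$, $0\le u\le t$. Evaluating all functions along this line, put
$$R(u)=\exp\Big(-\Phi(u)-\int_u^t\Lambda(u')\,du'\Big).$$
Free motion preserves Lebesgue measure. Split the paths according to whether there is no event or the last event occurs at time $u$. By the induction hypothesis and the inflow bound, the density of $\pi_t^{L+1}$ at $(q,g)$ is at most
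$$MR(0)+M\int_0^t\lambda^{\rm in}(u)R(u)\,du.$$
By (12), $\lambda^{\rm in}R\le R'$. The density is therefore at most $MR(t)=Me^{-\Phi(q)}$, which completes the induction.

Finally, let $L\to\infty$ and use $\|g(t)\|\le1+\delta$. This gives
$$\mathbb E\big[Z_te^{\Phi(q(t))/2}\big]\le M\,\mathrm{vol}\{\|g\|\le1+\delta\}\int e^{-\Phi/2}dq=\big(2001\sqrt2\big)^d\le e^{8d}.\qquad□$$

**Theorem 3.4.** *Let $N$ be the number of events in Algorithm 3.1, and define $Y\ge0$ by*
$$Y^2=\mathbb E\big[\|g(0)\|^2-\|g(1)\|^2\big]=2\,\mathbb E\sum_{\rm ev}\mu_i|z_i|^2.$$
*Then $Y>1/200$ and $\mathbb EN\le2400\sqrt d\,\|W\|_F+1203B$.*

*Proof.* The two expressions for $Y^2$ agree by (5). Put
$$X^2=\sup_{0\le t\le1}\mathbb E\|s(t)\|^2,\qquad P=\mathbb E\int_0^1\Psi\,dt.$$
Both are finite because $q(0)$ is Gaussian and $g$ is bounded.

An event of type $i$ decreases $\|g\|^2$ by
$$(1-e^{-2\eta_i})\frac{|v_i|^2}{\|w_i\|^2}\ge\theta_i\varphi_i\frac{|v_i|^2}{\|w_i\|^2}.$$
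By (8) and Lemma 2.2, $Y^2\ge\mathbb E\int_0^1\sum_i\varphi_i^2|v_i|^2dt$. The Cauchy–Schwarz inequality gives
$$P\le\beta XY.\tag{13}$$

Apply Jensen's inequality to Lemma 3.3, and then use Lemma 2.2 and (9). We obtain
$$\frac\beta4X^2\le8d+P+7\Big(\frac32d+\frac92P\Big).$$
With (13), this gives $X^2\le74d/\beta+130XY\le1/16+130XY$. Hence
$$X\le\tfrac14+130Y.\tag{14}$$

Next, $q\cdot g$ grows at rate $\|g\|^2$ between events and changes by $-s_i\cdot z_i$ at an event. Since $\mathbb E[q(0)\cdot g(0)]=0$, we have the virial identity
$$\mathbb E\int_0^1\|g\|^2dt=\mathbb E[q(1)\cdot g(1)]+\mathbb E\sum_{\rm ev}s_i\cdot z_i.$$
The left side is at least $\mathbb E\|g(1)\|^2\ge1-Y^2$. The first term on the right is at most $(1+\delta)X$, because $\|q\|\le\|Wq\|$. By (8) and Lemma 2.2, the second term is at most
$$\Big(\mathbb E\sum_{\rm ev}\frac{|s_i|^2}{2\mu_i}\Big)^{1/2}Y\le3XY.$$
Thus $1\le Y^2+X(1+\delta+3Y)$. If $Y\le1/200$, then (14) gives $X\le0.9$, and the right side is below $0.92$. Therefore $Y>1/200$.

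Finally, $Y\le1+\delta$, so (13) and (14) give $P\le131\beta\le400^2d$. Integrating the second bound in (9) proves the estimate for $\mathbb EN$. □

## 4. The QMRK method

We now use the model process to choose the rows and relaxation parameters for (1). We call the result the quaternion model-guided randomized Kaczmarz (QMRK) method.

Fix $0\le k<\rho$ and put $\tau=\sigma_{k+1}$. Given a residual $r=c-Ax\ne0$, let $r_\perp=(I-U_kU_k^*)r$ and $p=r_\perp/\|r_\perp\|$. If $r_\perp=0$, let $p$ be any unit vector with $U_k^*p=0$. Define
$$W=\big[\,U_k\Sigma_k/\tau,\ \ p\,\big],\qquad\hat g=\begin{pmatrix}\Sigma_k^{-1}U_k^*r\\ \|r_\perp\|/\tau\end{pmatrix},\qquad F=\big[\,(A-A_k)/\tau,\ \ p\,\big].\tag{15}$$
The model $W$ keeps the $k$ leading singular directions and replaces all the others by one column. Let $f_i^*$ be the rows of $F$, and put $b_i=\|f_i\|^2$. With $J=\mathrm{diag}(I_n,-1)$, we have
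$$W^*W\succeq I,\qquad W\hat g=r/\tau,\qquad AA^*/\tau^2-WW^*=FJF^*,\qquad\|F\|_2^2\le2.\tag{16}$$

**Algorithm 4.1 (The QMRK method).**

Input: $A$, $c$, $x^0$, $U_k$, $\Sigma_k$ and $\tau=\sigma_{k+1}$. For $l=0,1,2,\dots$, perform the following cycle.

1. Set $x=x^l$ and compute $r=c-Ax$. If $r=0$, stop; all later iterates equal $x$.
2. Form $W$, $\hat g$ and the numbers $b_i$. Run Algorithm 3.1 with $g_*=\hat g/\|\hat g\|$ and fresh randomness.
3. For each output $(i,\zeta_i)$, in order, apply step (2) to $x$ with
$$\omega=\frac{2\|\alpha_i\|^2}{\|\alpha_i\|^2+2\tau^2\zeta_i}.$$
4. Set $x^{l+1}=x$.

Since $\Re(\zeta_i)>0$, every step has $|1-\omega|<1$.

**Remark 4.2.** The number $b_i$ can be computed from $\|\alpha_i\|$ and row $i$ of $W$, so $F$ need not be formed.

The events can be simulated exactly by thinning. At time $t$ after the last event, replace $|s_i+tv_i|$ by $|s_i|+t|v_i|$ in the upper bound $3\|w_i\|^2\varphi_i/\theta_i$ of (8). This gives a piecewise linear dominating rate. For at least half of all $u\in[0,t]$, we have $|s_i+uv_i|\ge(|s_i|+t|v_i|)/12$. Hence the expected number of proposals is at most $72$ times the expected number of events.

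The average work per row step is therefore $O(n+m(k+1)+m\log m)$. Each cycle needs a further $O(mn+m\log m)$ operations, and the singular triplets are computed once.

The following lemma transfers the error reduction from the model to the original system.

**Lemma 4.3.** *Let $h$ and $h^+$ be the errors before and after one cycle. Conditionally on $h\ne0$,*
$$\mathbb E\|h^+\|^2\le\|h\|^2-3\cdot10^{-9}\|\hat g\|^2.$$

*Proof.* Multiplying $h$ by a positive number does not change the model process, and the steps are linear in the error. We may thus assume that $\hat g=g_*$ is a unit vector.

Put $a_i=\bar\alpha_i/\tau$, and let $h(t)$ be the error after the events in $[0,t]$. An event of type $i$ subtracts $a_iy_i$ from the error, where
$$y_i=(\zeta_i+\|a_i\|^2/2)^{-1}a_i^*h(t-).$$
Define $G\ge0$ by $G^2=\mathbb E\sum_{\rm ev}\mu_i|y_i|^2$. By (5),
$$\|h\|^2-\mathbb E\|h^+\|^2=2G^2.$$

We apply the same coefficients $y_i$ to the rows of $W$ and $F$:
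$$\tilde g(t)=g_*-\sum_{{\rm ev\ in}\ [0,t]}w_iy_i,\qquad u(t)=\sum_{{\rm ev\ in}\ [0,t]}f_iy_i.$$
By (16),
$$W\tilde g(t)=Ah(t)/\tau+FJu(t).\tag{17}$$

We first bound $u(t)$. Write it as $\int_0^t\sum_i\lambda_if_iy_i\,dt'$ plus a martingale. By Lemma 2.2 and (8), the martingale has second moment at most $\mathbb E\sum_{\rm ev}b_i|y_i|^2\le6G^2$. The integral has second moment at most
$$\|F\|_2^2\;\mathbb E\int_0^1\sum_i\lambda_i^2|y_i|^2dt\le36\,\mathbb E\int_0^1\sum_i\lambda_i\mu_i|y_i|^2dt=36G^2.$$
Therefore
$$\mathbb E\|u(t)\|^2\le(6+\sqrt6)^2G^2\le72G^2.\tag{18}$$

At an event, let $\chi_i=f_i^*Ju^{\rm mid}$, where $u^{\rm mid}=u(t-)+f_iy_i/2$. Since $b_i\le6\mu_i$,
$$\frac{|\chi_i|^2}{\mu_i}\le\frac{2|f_i^*Ju(t-)|^2}{\mu_i}+18\mu_i|y_i|^2.$$
Lemma 2.2, the bound $\lambda_i\le18\mu_i$ and (18) give
$$\mathbb E\sum_{\rm ev}\frac{|\chi_i|^2}{\mu_i}\le36\,\mathbb E\int_0^1\|FJu\|^2dt+18G^2\le(72^2+18)G^2\le73^2G^2.\tag{19}$$

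Now put $\Delta=g-\tilde g$, so that $\|\Delta(0)\|\le\delta$. An event subtracts $w_i(z_i-y_i)$ from $\Delta$. Identity (17) holds before and after the event, and hence at the midpoint. Together with (5), it yields
$$w_i^*\Delta^{\rm mid}=\zeta_i(z_i-y_i)-\chi_i.$$
By (4), the event decreases $\|\Delta\|^2$ by
$$2\mu_i|z_i-y_i|^2-2(z_i-y_i)\cdot\chi_i\ \ge\ \mu_i|z_i-y_i|^2-\frac{|\chi_i|^2}{\mu_i}.$$
Summing over the events and using (19), we find
$$\mathbb E\sum_{\rm ev}\mu_i|z_i-y_i|^2\le\delta^2+73^2G^2.$$

Theorem 3.4 and the triangle inequality now give
$$\frac1{200\sqrt2}<\Big(\mathbb E\sum_{\rm ev}\mu_i|z_i|^2\Big)^{1/2}\le\delta+74G.$$
Thus $G\ge4\cdot10^{-5}$, and $2G^2\ge3\cdot10^{-9}$. □

**Theorem 4.4.** *Let the system (1) be consistent, let $0\le k<\rho$, and let $x_*$ be the solution nearest to $x^0\in\mathbb Q^n$. No row step of Algorithm 4.1 increases $\|x-x_*\|$, and*
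$$\mathbb E\|x^l-x_*\|^2\le\Big(1-3\cdot10^{-9}\,\frac{\sigma_\rho^2}{\sigma_{k+1}^2}\Big)^l\|x^0-x_*\|^2.\tag{20}$$
*The expected number of row steps in each cycle is at most $10^4K_k\,\sigma_\rho^2/\sigma_{k+1}^2$. Consequently, for $0<\varepsilon\le1/2$, the bound $\mathbb E\|x-x_*\|^2\le\varepsilon\|x^0-x_*\|^2$ is reached after an expected number of*
$$O\big(K_k\log(1/\varepsilon)\big)$$
*row steps, with an absolute implied constant.*

*Proof.* Let $h_1,\dots,h_\rho$ be the coordinates of $h\in\mathrm{Range}(A^*)$ in the right singular vectors. Since $r=Ah$, definition (15) gives
$$\|\hat g\|^2=\sum_{j\le k}|h_j|^2+\sum_{j>k}\frac{\sigma_j^2}{\tau^2}|h_j|^2\ge\frac{\sigma_\rho^2}{\tau^2}\|h\|^2.$$
Lemma 4.3 and iterated expectations prove (20).

To count the steps, put $T=\|A-A_k\|_F^2/\tau^2$, so that $T\ge1$. Then
$$B=T+1\le2T,\qquad\|W\|_F^2=\|A_k\|_F^2/\tau^2+1.$$
If $k\ge1$, then $\sqrt d\,\|W\|_F\le4\sqrt k\,\|A_k\|_F/\tau$. If $k=0$, then $\sqrt d\,\|W\|_F=2\le2T$. In both cases, Theorem 3.4 gives
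$$\mathbb EN\le10^4\big(\sqrt k\,\|A_k\|_F/\tau+T\big)=10^4K_k\,\sigma_\rho^2/\tau^2.$$
By (20), $O\big((\tau/\sigma_\rho)^2\log(1/\varepsilon)\big)$ cycles suffice. Multiplying the two bounds completes the proof. □

**Remark 4.5.** For $k=0$, we have $K_0=\kappa^2$, which is the order in [21, Theorem 3.3]. For $k=\rho-1$, the Cauchy–Schwarz inequality gives
$$K_{\rho-1}=\sqrt{\rho-1}\,\sqrt{\kappa^2-1}+1\le\sqrt\rho\,\kappa.$$
If $\sigma_{k+1}\le C\sigma_\rho$, then
$$K_k\le C\sqrt k\,\kappa+C^2\rho.$$
In the term containing $\kappa$, the rank has been replaced by the number of outliers. No assumption on the row norms or on the singular vectors is needed.

Regularized problems have a spectrum of this kind.

**Corollary 4.6.** *Let $D\in\mathbb Q^{m\times n}$ and $\lambda>0$, and let $k_\lambda$ be the number of singular values of $D$ exceeding $\sqrt\lambda$. Apply Algorithm 4.1 to $A=[D,\sqrt\lambda\,I_m]$ with $x^0=0$ and $k=\min\{k_\lambda,m-1\}$. The first $n$ components of $x_*$ minimize $\|Dx-c\|^2+\lambda\|x\|^2$, and the expected number of steps in Theorem 4.4 is*
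$$O\Big(\big(m+\sqrt{k_\lambda/\lambda}\,\|D\|_F\big)\log(1/\varepsilon)\Big).$$

*Proof.* The solutions of the augmented system are the vectors $(x,(c-Dx)/\sqrt\lambda)$, and $x_*$ has the least norm among them. This proves the first claim.

Since $AA^*=DD^*+\lambda I$, we have $\rho=m$, $\sigma_\rho^2\ge\lambda$ and $\|A_k\|_F^2\le2\|D\|_F^2$. Also $\sigma_{k+1}^2\le2\sigma_\rho^2$, because either $\sigma_{k+1}^2\le2\lambda$ or $k+1=\rho$. By (3),
$$K_k\le2\sqrt{k_\lambda/\lambda}\,\|D\|_F+2m.\qquad□$$

## 5. Examples and a lower bound

**Example 5.1.** Let $A=I_n+(1-1/n)\mathbf 1\mathbf 1^T$ with $n\ge2$, where $\mathbf 1$ is the vector of ones. Its singular values are $n,1,\dots,1$. Its rows have equal norms, and all its leverage scores equal one. The coefficients of $\log(1/\varepsilon)$ compare as follows.

| Estimate | Coefficient | Order |
|---|---|---|
| QRGRK [21] | $\kappa^2=n^2+n-1$ | $n^2$ |
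| Accelerated methods [1, 2, 9, 10] | $\sqrt n\,\kappa$ | $n^{3/2}$ |
| Theorem 4.4 with $k=1$ | $K_1=2n-1$ | $n$ |

**Example 5.2.** Let $L>1$ and $1\le k\le\rho/2$. Let $A$ be block diagonal, with $k$ blocks
$$\frac1{\sqrt2}\begin{pmatrix}L&1\\L&-1\end{pmatrix}$$
and $\rho-2k$ scalar blocks equal to $1$. Then $k$ singular values equal $L$ and the others equal $1$. Hence
$$K_k=kL+\rho-k,\qquad\kappa^2=kL^2+\rho-k.$$

By a *monotone row step* we mean any update $x\leftarrow x+\bar\alpha_iy$, with $y\in\mathbb Q$, that does not increase $\|x-x_*\|$. The choice of $i$ and $y$ is otherwise unrestricted.

**Theorem 5.3.** *Let $A$ be the matrix of Example 5.2.*

1. *There is an initial error whose norm cannot be halved by fewer than $K_k/6$ monotone row steps.*
2. *There is an initial error whose norm cannot be halved by fewer than $\kappa^2/6$ steps (2) with $\omega=1$.*

*Proof.* A row step changes only one block of the error. Under monotone steps, the norm of every block is therefore nonincreasing. Let $N$ be a number of steps that halves the error.

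First take an initial error with the same nonzero norm in all $\rho-k$ blocks. At least three quarters of the blocks must be changed, so
$$N\ge\tfrac34(\rho-k).\tag{21}$$

Next take the initial error $(0,1/\sqrt k)^T$ in each $2\times2$ block, and zero elsewhere. The normalized rows of such a block are $(\cos\phi,\pm\sin\phi)$, with $\tan\phi=1/L$. A monotone step in this block has length at most $2/\sqrt k$, so it changes the second coordinate by at most $2\sin\phi/\sqrt k$. The sum of the moduli of the $k$ second coordinates starts at $\sqrt k$. It is at most $\sqrt k/2$ once the error is halved. Hence
$$N\ge\frac{k}{4\sin\phi}\ge\frac{kL}4.\tag{22}$$
The larger of the bounds (21) and (22) is at least $K_k/6$. This proves the first assertion.

For exact projections, consider the second initial error again. The first step in a block multiplies its norm by $\cos\phi$. Each later step multiplies it by $1$ or by $\cos2\phi=(L^2-1)/(L^2+1)$. By convexity, the error after $N$ steps satisfies
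$$\|h\|^2\ge(\cos2\phi)^{2N/k}\ge\exp\Big(-\frac{4N}{k(L^2-1)}\Big).$$
Halving it requires $N\ge k(L^2-1)/3$. For the first initial error, (21) gives $N\ge3\rho/8$. Since $\kappa^2=k(L^2-1)+\rho$, the larger of these two bounds is at least $\kappa^2/6$. □

These bounds hold for every sequence of steps, so they also apply to randomized methods. A method that reduces the mean squared error to $1/8$ of its initial value halves the error with probability at least $1/2$. If its steps are monotone, it therefore needs at least $K_k/12$ of them in expectation on the initial error of the first assertion. This matches Theorem 4.4 up to an absolute constant.

## 6. Conclusions

Given the $k$ leading singular triplets and $\sigma_{k+1}$, monotone single-row Kaczmarz steps with complex relaxation solve a consistent quaternion system in $O(K_k\log(1/\varepsilon))$ expected steps. For suitable $k$, this improves the order $\kappa^2$ of [21]. When a few singular values are large and the rest are comparable, it also improves the square-root rate of accelerated methods. At fixed accuracy, the order is optimal on the family of Example 5.2.

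The result concerns the order of the number of row steps. The overall constant given by our proof exceeds $10^{12}$, and we have run no numerical experiments. We claim no advantage in running time over block or deflation methods. Whether $\min_kK_k$ can be improved for gradually decaying spectra remains open.
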